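\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}

\title{On the Complexity of Non-convex Quasi-concave Min-max Optimization and the Exponential Advantage of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is the standard optimizer for generative adversarial networks (GANs). A natural way to explain its success is to assume that one of the two players faces a benign landscape. We determine how much an assumption of this kind can deliver. Let the objective be $L$-smooth, arbitrary in the minimizing variable and quasi-concave in the maximizing variable, with best responses of norm at most $D$ and initial gap at most $LD^2$. We prove that the dimension-free query complexity of finding an $\eps$-stationary point is $2^{\Theta(LD/\eps)}$. The lower bound holds for all randomized algorithms, already in dimension $O((LD/\eps)^2)$. The hardness comes entirely from plateaus: if they are given any positive slope, normalized steps solve the problem with $\widetilde O(\eps^{-4})$ queries. On a class containing our tilted hard instances, unmodified Adam makes both players' gradients small at a cost polylogarithmic in the inverse slope. We thereby obtain smooth games that Adam solves in polynomially many steps, while gradient descent ascent, extra-gradient, AdaGrad and AMSGrad need exponentially many. No such gap is possible in smooth minimization or under the standard MVI condition.
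\end{abstract}

\tableofcontents

\section{Introduction}
GANs are usually trained with Adam \cite{KB15}, and training often fails when Adam is replaced by stochastic gradient descent ascent (SGDA). Explaining this difference is a long-standing problem \cite{L+20,DL21,J+22}. Some structure has to be assumed, because finding a stationary point of a general min-max problem takes exponentially many queries \cite{BCCH26}.

Dou and Li \cite{DL21} proposed placing the structure on one player only. They observed that the Minty variational inequality (MVI) fails along GAN trajectories and introduced a one-sided version of it. Under that condition, they proved that a variant of AMSGrad makes the generator's gradient small. They also pointed out why the discriminator should not satisfy an MVI: its target depends on the current generator.

This leaves two questions. First, \emph{is a game tractable if one player's gradient never points away from a best response, which may move with the opponent?} Here we ask for stationarity of both players, since one gradient alone can be made small by freezing the other player. Second, \emph{are there smooth games for which Adam is efficient and non-adaptive methods are not?} The standard MVI condition cannot produce such games, because the extra-gradient method is already efficient under it.

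We answer both questions by studying objectives that are quasi-concave in the maximizing variable. Our contributions are the following.
\begin{itemize}
\item We show that non-convex quasi-concave problems have \textbf{query complexity $2^{\Theta(LD/\eps)}$}, by giving a lower bound and a matching algorithm. Non-convex concave problems have polynomial complexity. Thus quasi-concavity, which is enough for Sion's minimax theorem, is not enough for efficient computation. Neither is a one-sided MVI condition with a moving solution.
\item We show that \textbf{any positive slope restores tractability}. Normalized steps solve all non-convex pseudo-concave problems with $\widetilde O(\eps^{-4})$ queries. When the payoff is a saturating function of a Polyak--\L{}ojasiewicz (PL) score, the original Adam needs $\widetilde O(d^3\eps^{-2})$ steps.
\item We prove an \textbf{exponential separation} between Adam and every method whose response to the gradients has bounded gain. This includes the AMSGrad variants of \cite{DL21}. Taking a running maximum of the second moment, the usual theoretical repair of Adam, can therefore cost an exponential factor in a game.
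\end{itemize}

\section{Background and Related Works}
\subsection{Adam-type Methods}
AdaGrad \cite{DHS11} and AMSGrad \cite{RKK18} divide the gradient by a quantity that never decreases. Adam divides by a moving average that forgets old gradients, and so it resembles sign descent \cite{BH18}. Normalized steps are a classical way to cross nearly flat regions in quasi-convex minimization \cite{Nes84,HLS15}. Their advantage there concerns function values. For finding a stationary point of a smooth function, plain gradient descent is already optimal in high dimension \cite{CDHS20}.

\subsection{Min-max Optimization}
Adaptive methods have been analyzed under MVI-type conditions \cite{L+20,BTM21,DL21} and under strong concavity \cite{YLH22}. Heusel et al.\ \cite{H+17} prove local convergence of Adam with two learning rates, and Feng, Ou and Wang \cite{FOW26} study Adam in games through differential equations. The closest separation is due to Jelassi et al.\ \cite{J+22}. In a two-mode GAN model, they show that normalized SGDA learns both modes while SGDA does not. Their result compares the solutions reached by two algorithms. Ours shows that a large class of algorithms reaches no stationary point at all in subexponential time.

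\subsection{Known Complexity Bounds}
Daskalakis, Skoulakis and Zampetakis \cite{DSZ21} proved exponential query lower bounds under constraints that couple the players. For product constraints, PPAD-hardness \cite{BC26} and an exponential query lower bound \cite{BCCH26} were obtained in 2026. These two results reduce from fixed-point problems and promise no structure for either player. Our construction is direct and keeps one player quasi-concave. It uses the zero-chain and random-embedding framework of \cite{CDHS20}, with a new chain of exponential length. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Assumption & Queries & Stationarity of\\
\hline
MVI \cite{DL15} & $O(\eps^{-2})$ & both players\\
one-sided MVI \cite{DL21} & $\widetilde O(d\eps^{-2})$ & one player\\
concave in $y$, bounded domain \cite{LJJ20,OLR21,PZL26} & $\widetilde\Theta(\eps^{-5/2})$ & both players\\
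none, on the cube \cite{BCCH26} & $2^{d^{\Omega(1)}}$ at $\eps=d^{-O(1)}$ & both players\\
\hline
quasi-concave in $y$ (ours) & $2^{\Theta(1/\eps)}$ & both players\\
pseudo-concave in $y$ (ours) & $\widetilde O(\eps^{-4})$ & both players\\
saturated PL, using Adam (ours) & $\widetilde O(d^3\eps^{-2})$ & both players\\
\hline
\end{tabular}
\caption{Complexity with exact gradients. Only the dependence on $d$ and $\eps$ is shown.}\label{tab}
\end{table}

\section{Main Results}
\subsection{Problem Setting and Assumptions}
We consider $\min_x\max_y\phi(x,y)$ over $z=(x,y)\in\R^d$, starting from $z=0$. Write $V=(-\nabla_x\phi,\nabla_y\phi)$ and $\Phi(x)=\max_y\phi(x,y)$. A point is \emph{$\eps$-stationary} if $\|V(z)\|\le\eps$ in the Euclidean norm. A query returns $\phi(z)$ and $V(z)$, and the output of an algorithm counts as a query. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Dividing $\phi$ and $\eps$ by $L$, we may take $L=1$. The letters $c,C$ denote positive constants, which are universal except that they may depend on the parameters $\beta_1,\beta_2$ of an Adam-type method.

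\begin{Assumption}\label{a1}
The function $\phi$ is $1$-smooth, and $\Phi(0)-\inf\Phi\le\Delta$.
\end{Assumption}

\begin{Assumption}[One-sided quasi-concavity]\label{a2}
For every $x$, the function $\phi(x,\cdot)$ has convex superlevel sets and a maximizer $y^*(x)$ with $\|y^*(x)\|\le D$.
\end{Assumption}

We call the problem \emph{pseudo-concave} if, in addition, $\nabla_y\phi(x,y)=0$ only when $y$ maximizes $\phi(x,\cdot)$. Assumption~\ref{a2} implies
\begin{equation}\label{mvi}
\langle -V_y(x,y),\,y-y^*(x)\rangle\ge0\qquad\text{for all }x,y.
\end{equation}
Up to exchanging the players, this is the one-sided MVI condition of \cite{DL21} with a solution that may depend on the opponent.

\subsection{The Complexity of Non-convex Quasi-concave Problems}

\begin{Theorem}[Main Theorem 1]\label{lower}
For every sufficiently large $n$ and every randomized algorithm, there is an objective in dimension $d=O(n^2)$ such that:
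\begin{itemize}
\item it satisfies Assumptions \ref{a1} and \ref{a2} with $D=\Delta=1$, and $y^*(x)$ is $C$-Lipschitz;
\item with probability at least $1-2^{-n}$, none of the first $2^n$ queries is $(c/n)$-stationary.
\end{itemize}
This holds even if each query reveals the germ of $\phi$ at the queried point.
\end{Theorem}

It is easy to hide the maximum of a quasi-concave function behind a plateau. That does not prove the theorem, because every point of the plateau is stationary for the maximizer. We must also keep the minimizer's gradient large on all the plateaus, with only a bounded range of function values available.

The construction gives each node of a binary tree of depth $n$ a hidden direction in $y$, which we call its key. Finding a key requires first finding the keys of both children. At most two keys matter at any $x$, so $D$ stays bounded. The function value changes by $O(1/n)$ per level, so a slope of order $1/n$ can be maintained throughout the exponentially long search.

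Algorithm~\ref{alg1} matches this bound. Its outer loop is a proximal point method, as in \cite{LJJ20,OLR21}, and its updates of $y$ are normalized, as in \cite{Nes84}. The new step is the recursion. When $y$ lies on a plateau, the algorithm lets $x$ descend and solves an easier problem at the new point. That solution supplies a direction in place of the missing gradient.

\begin{algorithm}[ht]
\caption{Normalized Ascent with Recursive Cuts}\label{alg1}
\textbf{Notation:} $\alpha=\eps/30$, $v_k=U-2k^2\alpha^2$, $N_k=\lfloor D^2/(k\alpha)^2\rfloor+1$, $\psi_w(x,y)=\phi(x,y)+\|x-w\|^2$, and $\Pi$ is the projection onto $\{\|y\|\le D\}$.

\textbf{Control:} Set $U=\phi(0,0)+D^2/2$ and run \textsc{Phase}$(0)$. Stop as soon as a queried point is $\eps$-stationary. ``Exit with $w'$'' abandons all pending calls, lowers $U$ by $\alpha^2$, and runs \textsc{Phase}$(w')$.

\medskip
\textsc{Phase}$(w)$: Set $y=0$. Repeat the following $N_1$ times, then exit with $w$.
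\begin{enumerate}
\item Find $x$ within distance $\alpha$ of the minimizer of $\psi_w(\cdot,y)$, and query $(x,y)$.
\item If $\psi_w(x,y)\ge U-3\alpha^2$, exit with $x$. Otherwise set $y\gets\Pi(y+\alpha\,\textsc{Cut}(x,y,1))$.
\end{enumerate}

\textsc{Cut}$(x,y,k)$: If $\nabla_y\phi(x,y)\ne0$, set $y''=y$ and go to step 2.
\begin{enumerate}
\item Let $y'=\textsc{Reach}(x,k)$. Divide $[y,y']$ into $\lceil4D^2/\alpha^2\rceil$ equal pieces. Find a grid point $y''$ with $\phi(x,y'')<\phi(x,y)+\alpha^2$ and $\langle\nabla_y\phi(x,y''),y'-y\rangle>0$.
\item Return $\nabla_y\phi(x,y'')/\|\nabla_y\phi(x,y'')\|$.
\end{enumerate}

\textsc{Reach}$(w,k)$: If $k\alpha\ge D/2$ and $\phi(w,0)<v_k$, exit with $w$. Otherwise set $y=0$, repeat the following $N_k$ times, then exit with $w$.
\begin{enumerate}
\item If $\phi(w,y)\ge v_k$, return $y$.
\item Set $x=w$. While $\nabla_y\phi(x,y)=0$, and at most $k$ times, set $x\gets x-\alpha\nabla_x\phi/\|\nabla_x\phi\|$.
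\item Set $y\gets\Pi(y+k\alpha\,\textsc{Cut}(x,y,k+1))$.
\end{enumerate}
\end{algorithm}

\begin{Theorem}[Main Theorem 2]\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, for $\eps\le D$ and in any dimension, Algorithm~\ref{alg1} finds an $\eps$-stationary point with
\[
\widetilde O\big((\Delta+D^2)/\eps^2\big)\cdot2^{O(D/\eps)}
\]
queries. For pseudo-concave problems, each call to \textsc{Reach} can be replaced by an exit with the center $w$ of the current phase. The number of queries is then $\widetilde O((\Delta+D^2)D^2/\eps^4)$.
\end{Theorem}

Replacing $\phi(z)$ by $LD^2\phi(z/D)$ restores the units. For $\Delta=LD^2$ and $LD/\eps\ge C$, the two theorems show that the dimension-free complexity is $2^{\Theta(LD/\eps)}$, for deterministic and randomized algorithms alike.

\subsection{Adam on Saturated Objectives}
We next show that ordinary Adam can also use very small slopes. The following condition models a well-behaved score passed through a saturating function, such as a sigmoid. It does not require concavity in $y$.

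\begin{Assumption}[Saturated PL condition]\label{a3}
We have $\phi(x,y)=\Theta(x,g(x,y))$, where $\Theta(x,\cdot)$ is differentiable with derivative in $[\kappa,1]$ and $\kappa>0$. The score $g$ is $1$-smooth and attains its maximum over $y$. Its gap $e(x,y)=\max_{y'}g(x,y')-g(x,y)$ satisfies $\|\nabla_yg\|^2\ge2\mu e$ for some $\mu\in(0,1]$, and $e(0,0)\le\Delta$.
\end{Assumption}

Adam starts from $z_1=m_0=v_0=0$. With $V_t=V(z_t)$, it updates each coordinate by
\begin{gather*}
m_t=\beta_1m_{t-1}+(1-\beta_1)V_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)V_t^2,\\
a_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\delta},\qquad z_{t+1}=z_t+\eta a_t+\zeta_t .
\end{gather*}
Here $0/0=0$, and $\eta$ is $\eta_x$ or $\eta_y$ according to the player. The optional term $\zeta_t$ represents round-off in the stored weights.

\begin{Theorem}[Main Theorem 3]\label{adam}
Suppose that:
\begin{itemize}
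\item Assumptions \ref{a1} and \ref{a3} hold, $\eps^2\le\Delta$, and $0\le\beta_1<\sqrt{\beta_2}<1$ are constants;
\item $W=\lceil C\log(2d\Delta/(\kappa\mu\eps^2))\rceil$, $\eta_y=c\mu\eps/(d^{5/2}W^3)$ and $\eta_x=c\mu\eta_y/(\sqrt d\,W)$;
\item $0\le\delta\le\kappa\eta_y$ and $\|\zeta_t\|_\infty\le\eta_x/(2W)$.
\end{itemize}
Then Adam visits an $\eps$-stationary point within $O\big(\Delta d^3W^5/(\mu^2\eps^2)\big)$ steps.
\end{Theorem}

The theorem covers the usual choices $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.5,0.999)$. It needs no extra-gradient step, running maximum or decaying momentum. The slope $\kappa$ enters the step count only through the logarithm $W$.

\subsection{An Exponential Separation}
Consider a method of the form
\[
z_{t+1}=\mathcal A_t(z_1,\dots,z_t;V_1,\dots,V_t)+\zeta_t ,
\]
where the maps $\mathcal A_t$ may depend on a random seed. In our instances $V_1$ is a fixed vector with $|V_{1,i}|\ge c/n$ for all $i$. We say that the method has \emph{gain} $B$ if, for this $V_1$ and all $t\le2^n$, the map $\mathcal A_t$ is $B$-Lipschitz in $(V_2,\dots,V_t)$ with respect to $\max_s\|V_s\|$. Its dependence on the past iterates is unrestricted.

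For large $n$ and any step sizes up to $2^n$, the following methods have gain at most $16^n$ (Appendix~\ref{appD}):
\begin{itemize}
\item simultaneous and alternating SGDA, extra-gradient and optimistic gradient, with or without momentum;
\item AdaGrad, AMSGrad and both AMSGrad variants of \cite{DL21}, for every stabilizer $\delta\ge0$.
\end{itemize}

\begin{Theorem}[Main Theorem 4]\label{sep}
Let $n$ be large, $d=O(n^2)$ and $\eps=c/n$. Consider pseudo-concave problems satisfying Assumptions \ref{a1}--\ref{a3} with $D=\Delta=1$ and $\mu=c$.
\begin{enumerate}
\item Let $B\ge2^n$, and let the $\zeta_t$ be independent and uniform on $[-1/B,1/B]^d$. For every method of gain $B$, there is such a problem with $\kappa=cB^{-5}$ on which, with probability at least $1-2^{1-n}$, none of $z_1,\dots,z_{2^n}$ is $\eps$-stationary. With the same oracle and round-off, Adam solves every such problem in $O(n^8\log^5B)$ steps.
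\item Let $\zeta_t=0$. For every method whose maps $\mathcal A_t$ are continuous for the fixed $V_1$, the same lower bound holds for some $\kappa>0$. The pseudo-concave version of Algorithm~\ref{alg1} needs $\widetilde O(n^4)$ queries for every $\kappa>0$.
\end{enumerate}
\end{Theorem}

We comment on the meaning and the limits of this result.
\begin{itemize}
\item With $B=16^n$, the comparison is between $O(n^{13})$ and $2^n$ steps. The polynomial has not been optimized.
\item The gap needs two players. For smooth minimization, gradient descent with step size $1$ takes $O(\Delta/\eps^2)$ steps. Under the standard MVI condition, extra-gradient with a constant step size also takes $O(\eps^{-2})$ steps \cite{DL15}.
\item As usual for lower bounds, the instance, including $\kappa$, is chosen after the gain. Adam's stabilizer $\delta$ must be small relative to $\kappa$, and $\delta=0$ is allowed.
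\item These are worst-case results for exact gradients. We do not claim that practical GANs satisfy Assumption~\ref{a3}.
\end{itemize}

\begin{thebibliography}{BCCH26}\small
\bibitem[BC26]{BC26} M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.
\bibitem[BCCH26]{BCCH26} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
\bibitem[BH18]{BH18} L. Balles, P. Hennig. Dissecting Adam: the sign, magnitude and variance of stochastic gradients. ICML, 2018.
\bibitem[BTM21]{BTM21} B. Barazandeh, D. A. Tarzanagh, G. Michailidis. Solving a class of non-convex min-max games using adaptive momentum methods. arXiv:2104.12676.
\bibitem[CDHS20]{CDHS20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math.\ Program., 2020.
\bibitem[DHS11]{DHS11} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
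\bibitem[DL15]{DL15} C. Dang, G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput.\ Optim.\ Appl., 2015.
\bibitem[DL21]{DL21} Z. Dou, Y. Li. On the one-sided convergence of Adam-type algorithms in non-convex non-concave min-max optimization. arXiv:2109.14213.
\bibitem[DSZ21]{DSZ21} C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
\bibitem[FOW26]{FOW26} Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.
\bibitem[H+17]{H+17} M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.
\bibitem[HLS15]{HLS15} E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. NeurIPS, 2015.
\bibitem[J+22]{J+22} S. Jelassi, D. Dobre, A. Mensch, Y. Li, G. Gidel. Dissecting adaptive methods in GANs. arXiv:2210.04319.
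\bibitem[KB15]{KB15} D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
\bibitem[KNS16]{KNS16} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. ECML PKDD, 2016.
\bibitem[L+20]{L+20} M. Liu et al. Towards better understanding of adaptive gradient algorithms in generative adversarial nets. ICLR, 2020.
\bibitem[LJJ20]{LJJ20} T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem[N+19]{N+19} M. Nouiehed et al. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
\bibitem[Nes84]{Nes84} Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. Matekon, 1984.
\bibitem[OLR21]{OLR21} D. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. SIAM J.\ Optim., 2021.
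\bibitem[PZL26]{PZL26} S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
\bibitem[RKK18]{RKK18} S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
\bibitem[Sio58]{Sio58} M. Sion. On general minimax theorems. Pacific J.\ Math., 1958.
\bibitem[YLH22]{YLH22} J. Yang, X. Li, N. He. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. arXiv:2206.00743.
\end{thebibliography}

\appendix

\section{Proof for the Lower Bound}\label{appA}
Notation introduced in an appendix is local to it, except that Appendix~\ref{appD} reuses the instances built here.

\subsection{The Construction}
Let $\sigma(s)$ be $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Its derivative is Lipschitz, and is positive exactly on $(0,1)$.

Take a complete binary tree with levels $1,\dots,n$. A node $b$ has level $\ell_b$ and, unless it is a leaf, children $b0$ and $b1$. We say that $b$ is \emph{left of} $a$ if it lies in the subtree rooted at $a0$, and \emph{right of} $a$ if it lies in the subtree rooted at $a1$.

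The variables are $x=(\tau,x^1,\dots,x^n)$ and $y=(y^1,\dots,y^n)$, with $\tau\in\R$ and $x^\ell,y^\ell\in\R^k$. Each node has unit vectors $p_b,q_b\in\R^k$. Define
\begin{gather*}
u_b=\sigma(22-\|x^{\ell_b}\|)\langle p_b,x^{\ell_b}\rangle\in[-22,22],\qquad w_b=\langle q_b,y^{\ell_b}\rangle,\qquad s_b=\tau-100\ell_b,\\
\rho_b=\sum_{a:\ b\text{ right of }a}(8-u_a)_+^2,\qquad
\lambda_b=(s_b-8)_+^2+\sum_{a:\ b\text{ left of }a}(u_a-1)_+^2 .
\end{gather*}
Thus $\tau$ selects a level, and $\rho_b,\lambda_b$ measure how far $u$ is from selecting the path to $b$.

\paragraph{The convex function.} Put $r=300$ and
\[
\Gamma_b=\sigma(s_b+152)\,\sigma(5-\rho_b)\,\sigma(2-\lambda_b),\qquad a_b=\Gamma_b\,(50-s_b-w_b),\qquad a_*=\|y\|^2-r^2 .
\]
For the vector $a$ of all these entries, let $\smax(a)=\max_\pi\{\langle\pi,a\rangle-\|\pi\|^2/2\}$, where $\pi$ ranges over probability vectors. This function is convex, non-decreasing and $1$-smooth, and it lies in $[\max a-\frac12,\max a]$. Its gradient is the projection of $a$ onto the simplex. Hence it gives zero weight to entries that are at most $\max a-1$. Set
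\[
h(x,y)=\smax(a)+\|y\|^2/(8r^2).
\]

\paragraph{The monotone link.} Let $Q(t)=\int_{-\infty}^t\sigma(s-299)\,ds$ and $\bar t=t-Q(t-1)$. Then $\bar t$ is non-decreasing in $t$, equals $t$ for $t\le300$, and equals $300.5$ for $t\ge301$. Let $\omega(s)=4\sigma(s+150)-2\sigma(s+11)$. This is $0$ for $s\le-150$, is $4$ on $[-149,-11]$, and is $2$ for $s\ge-10$. Define
\begin{gather*}
I_b^1=\bar t+s_b-40-400\lambda_b,\qquad I_b^2=u_b-s_b,\qquad I_b^3=\omega(s_b)-\rho_b,\\
E_b=\sigma(I_b^1)\sigma(I_b^2)\sigma(I_b^3),\qquad Z(x,t)=\sigma\Big(\sum_bE_b\Big).
\end{gather*}
If some $E_b=1$, we call $Z$ \emph{saturated}. In that case $Z=1$ and all its partial derivatives vanish.

Put $N=100n+10$ and $A(\tau)=1+\sigma(\frac{\tau+N}{3N})$. Then $1\le A\le2$, and $A'\ge1/(3N)$ on $[-1,N+1]$. Finally, let
\begin{gather*}
R(x)=C_R\Big(\dist(\tau,[0,N])^2+\sum_\ell(\|x^\ell\|-20)_+^2\Big),\\
H(x,t)=R(x)-A(\tau)\big(Z(x,t)-\tfrac12\big)-Q(t),\\
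\phi_\vartheta(x,y)=H(x,h)-\vartheta\,\big(h-Q(h)\big),\qquad h=h(x,y),\quad0\le\vartheta\le1 .
\end{gather*}
The constant $C_R$ is chosen so that $2C_R\ge1+\sup\|\nabla_x[A(Z-\frac12)]\|$. The next lemma shows that it can be universal. The hard instance is $\phi_0$, and the tilted instances with $\vartheta>0$ are used in Appendix~\ref{appD}.

Call a node \emph{present} if $s_b\ge-152$, $\rho_b\le5$ and $\lambda_b\le2$. The last condition forces $s_b<10$. Since $\lambda_b\ge1$ implies $I_b^1<0$, an absent node has $\Gamma_b=E_b=0$ in a neighborhood of $x$.

\begin{Lemma}\label{reg}
The following hold uniformly in $n$, $k$ and the vectors $p_b,q_b$.
\begin{enumerate}
\item At most two nodes are present. If there are two, they are a parent and its child.
\item The function $h(x,\cdot)$ is $1/(4r^2)$-strongly convex. Its minimum lies in $[-\frac12,\frac18]$ and is attained in $\{\|y\|\le2r\}$. For $\|y\|\ge2r$, we have $\smax(a)=a_*-\frac12$ and $h>301$.
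\item The functions $h$ and $\phi_\vartheta$ are $C$-smooth. Also $\|\nabla_xh\|\le C$, $\|\nabla Z\|\le C$ and $\|\nabla\phi_\vartheta-\nabla\phi_0\|\le C\vartheta$.
\item For fixed $x$, $\phi_\vartheta$ is a function of $-h$ with derivative in $[\vartheta,C]$. In particular it is quasi-concave in $y$, and pseudo-concave if $\vartheta>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Present nodes have $s_b\in[-152,10)$, so they occupy at most two consecutive levels. If one were left of a node $a$ and another right of $a$, we would have $8-\sqrt5\le u_a\le1+\sqrt2$, which is false.

(2) Each entry of $a$ is convex in $y$, which gives strong convexity. Some node is absent, so $\max a\ge0$. Take $y^{\ell_b}=(50-s_b)q_b$ for the present nodes and set the other blocks to zero. Then $\|y\|^2\le2\cdot202^2\le r^2$ and $\max a=0$, so $h\le\frac18$. If $\|y\|\ge2r$, then $a_*\ge\frac34\|y\|^2>203+\|y\|\ge a_b+1$ for every $b$.

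(3) Locally, only the present nodes contribute. They involve the coordinates $u_a$ along one path, which contains at most one node per block. The map from $x$ to these coordinates therefore has a bounded, $C$-Lipschitz Jacobian. The functions $\rho_b,\lambda_b$ are squared distances to convex sets in the variables $(\tau,u)$. So they are $2$-smooth in these variables, with bounded gradients where $b$ is present.

It follows that $Z$, and also $h$ on $\{\|y\|\le3r\}$, is locally built from a bounded number of sums, bounded products and compositions of maps with bounded Lipschitz derivatives. On $\{\|y\|\ge2r\}$, the function $h$ is a fixed quadratic in $y$, $\bar t$ is constant, and $Q$ is affine. The function $R$ is $2C_R$-smooth. These uniform local bounds give the global ones. Finally, $\nabla\phi_\vartheta-\nabla\phi_0=-\vartheta(1-Q'(h))\nabla h$ vanishes for $\|y\|\ge2r$.

(4) The derivative is $A\,\partial_tZ+Q'+\vartheta(1-Q')$, and $\partial_tZ\ge0$.
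\end{proof}

\subsection{Stationary Points Require the Key of the Root}
\begin{Lemma}\label{grad}
If $|w_{\rm root}|<1$, then $\|\nabla\phi_0(x,y)\|\ge c/n$.
\end{Lemma}
\begin{proof}
Let $t=h(x,y)$. We have $\nabla_y\phi_0=\partial_tH\,\nabla_yh$ and $\nabla_x\phi_0=\nabla_xH+\partial_tH\,\nabla_xh$. If $\partial_tH\ne0$, then $t>299$ or some $I_b^1>0$. The latter forces $s_b<9$, so $t>31$ in both cases. Strong convexity then gives $\|\nabla_yh\|\ge c$. Hence $\|\nabla\phi_0\|\ge c\|\nabla_{x,t}H\|$, and it suffices to bound $\|\nabla_{x,t}H\|$ from below.

Four cases are immediate.
\begin{itemize}
\item If $t\ge300$, then $|\partial_tH|\ge Q'(t)=1$.
\item If some $\|x^\ell\|\ge21$ or $\tau\notin(-1,N+1)$, then $\|\nabla R\|\ge2C_R$, so $\|\nabla_xH\|\ge1$.
\item If $-1<\tau\le0$, then $\Gamma_{\rm root}=1$ and $t>48-s_{\rm root}$. Thus $E_{\rm root}=1$ and $\partial_\tau H\le-A'/2$.
\item If $N\le\tau<N+1$, then no node is present and $\partial_\tau H\ge A'/2$.
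\end{itemize}
So assume $t<300$, $0<\tau<N$ and $\|x^\ell\|<21$ for all $\ell$. View $Z$ as a function of the at most six arguments $I_b^i$ of present nodes. Its partial derivatives in these arguments are non-negative. Let $S$ be their sum.

\emph{Step 1: if $\partial Z/\partial I_b^3>0$, then $\rho_b\ge1$.} Suppose $\rho_b<1$. Since $0<I_b^3<1$, we get $0<\omega(s_b)<2$, so $s_b\in(-150,-149)$. As $\tau>0$, the node $b$ is not the root. Its parent $a$ has $s_a\in(-50,-49)$, $\rho_a\le\rho_b$ and $\lambda_a\le\lambda_b$. Therefore $I_a^1\ge I_b^1+100>1$, $I_a^2>27$ and $I_a^3>3$. So $Z$ is saturated, a contradiction.

\emph{Step 2: $\|\nabla_{x,t}H\|\ge cS$.} The partial derivatives in the arguments $I_b^1$ sum to $\partial_tZ\le|\partial_tH|$. So we may assume that they sum to at most $c_1S$, for a small constant $c_1$. Their contribution to $\nabla_xZ$ then has norm at most $Cc_1S$.

Let $\gamma$ be the contribution of the other arguments to $\nabla_uZ$. The gradients $\nabla_uI_b^2$ and $\nabla_uI_b^3$ are entrywise non-negative. Those with a positive coefficient have norm at least $1$, by Step 1 and $\|\nabla_u\rho_b\|=2\sqrt{\rho_b}$. Hence $\gamma\ge0$ and $\|\gamma\|\ge S/8$.

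The vector $\gamma$ is supported on one path, at coordinates with $u_a<10$. Indeed, a positive coefficient of $I_b^2$ requires $u_b<s_b+1<10$, and $\nabla_u\rho_b$ involves only coordinates below $8$. Fix $a$ with $\gamma_a>0$. In its block, $\nabla R=\nu x^{\ell_a}/\|x^{\ell_a}\|$ for some $\nu\ge0$. If $\nu>0$, then $\|x^{\ell_a}\|>20$, so the cosine of the angle between $x^{\ell_a}$ and $p_a$ is at most $\frac12$. Thus
\[
\|\nabla_{x^{\ell_a}}R-A\gamma_ap_a\|^2\ge\nu^2-\nu A\gamma_a+A^2\gamma_a^2\ge\tfrac34\gamma_a^2 .
\]
Summing over blocks gives $\|\nabla_xH\|\ge S/10-Cc_1S$, which is at least $S/20$ for small $c_1$.

\emph{Step 3.} The fixed function $\sigma(\sigma(I_1)\sigma(I_2)\sigma(I_3)+\sigma(I_4)\sigma(I_5)\sigma(I_6))$ has a nonzero gradient wherever its value is in $(0,1)$. Clipping its arguments to $[0,1]$ changes neither its value nor its gradient. By compactness, $S\ge c$ whenever $Z\in[\frac14,\frac34]$. For other values of $Z$,
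\[
|\partial_\tau H|\ge A'/4-2|\partial_\tau Z|\ge1/(12N)-CS .
\]
So either $S\ge c/n$ or $|\partial_\tau H|\ge c/n$. Step 2 completes the proof.
\end{proof}

\subsection{A Zero-chain of Exponential Length}
Order the coordinates recursively by
\[
\mathrm{list}(b)=\big(\mathrm{list}(b0),\ u_b,\ \mathrm{list}(b1),\ w_b\big),
\]
with $\mathrm{list}(b)=(u_b,w_b)$ at a leaf. Write the list of the root as $\xi_1,\dots,\xi_J$. Then $J=2(2^n-1)$ and $\xi_J=w_{\rm root}$. We have $\phi_0=R(x)+F(\tau,\xi,\|y\|^2)$ for a $C^1$ function $F$ that does not involve the vectors $p_b,q_b$. In the next lemma, the arguments of $F$ are independent variables subject to $|u_b|\le22$.

\begin{Lemma}\label{chain}
If $j\ge2$ and $|\xi_i|<1$ for all $i\ge j-1$, then $\partial F/\partial\xi_j=0$.
\end{Lemma}
\begin{proof}
Put $t=h$. We use two observations.
\begin{enumerate}
\item[(a)] If $I_a^3>0$, $\lambda_a=0$ and $|w_a|<1$, then $\Gamma_a=1$. Hence $\bar t>48-s_a$ and $I_a^1>1$.
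\item[(b)] Suppose $s_a\in(-2,9)$, and a child $a'$ of $a$ has $\rho_{a'}<2$, $\lambda_{a'}=0$ and $|w_{a'}|<1$. Then $s_{a'}\in(-102,-91)$, so $I_{a'}^2>1$ and $I_{a'}^3>2$. By (a), $E_{a'}=1$ and $Z$ is saturated.
\end{enumerate}
Let $b$ be the node of $\xi_j$. Whenever $b$ is left of $a$, the coordinate $u_a$ comes after $\xi_j$, so $|u_a|<1$. These nodes contribute nothing to any $\lambda$.

\emph{Case $\xi_j=u_b$.} Since $|u_b|<1$, all nodes right of $b$ are absent, and $(u_b-1)_+$ vanishes nearby. So $u_b$ enters $F$ only through $I_b^2$. A nonzero derivative requires $0<I_b^2<1$ and $I_b^3>0$. This gives $s_b\in(-2,1)$ and $\rho_b<2$.

If $b$ is a leaf, then $\xi_{j-1}=u_a$ for a node $a$ such that $b$ is right of $a$. Then $\rho_b>49$, a contradiction. Otherwise $\xi_{j-1}=w_{b0}$, and (b) applied to $b0$ shows that $Z$ is saturated.

\emph{Case $\xi_j=w_b$.} This coordinate enters only through $a_b$. We may assume that $b$ is present and that $a_b$ has positive weight in $\smax$. Then $a_b>\max a-1$ and $a_b\le51-s_b\le203$. Comparing with $a_*$ gives $\|y\|\le2r$, and therefore
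\[
t\le\max a+\tfrac12<53-s_b\le205 .
\]
So $Q'(t)=0$, and it remains to show that $\partial_tZ=0$.

Suppose not. Then $Z$ is not saturated, and some present node $a$ has $0<I_a^1<1$, $I_a^2>0$ and $I_a^3>0$. A child of $b$ has $I^1\le t+s_b-140<0$. By Lemma~\ref{reg}(1), $a$ is therefore $b$ or its parent. In both cases $|w_a|<1$ and $\lambda_a=(s_a-8)_+^2$. By (a) we have $\lambda_a>0$, so $8<s_a<9$. It follows that $u_a>8$ and $\rho_a<2$.

If $a=b$, then $b$ is not a leaf, since otherwise $\xi_{j-1}=u_b$. Hence $w_{a1}=\xi_{j-1}$. If $a$ is the parent, then $u_a>8$ forces $b=a1$. In both cases $|w_{a1}|<1$, $\rho_{a1}=\rho_a<2$ and $\lambda_{a1}=0$. By (b), $Z$ is saturated, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Draw all the vectors $p_b,q_b$ independently and uniformly from the unit sphere of $\R^k$. By the proof of Lemma~\ref{reg}(2), $\phi_0$ is unchanged if the $w_b$ are computed from $\sigma(3-\|y\|/r)\,y$ instead of $y$. With this convention, each $\xi_i$ is the inner product of the $i$-th random vector with a continuous function of the query whose norm is at most $3r$. Lemma~\ref{grad} remains valid, because its hypothesis is not used when $h\ge300$.

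Let $\phi^{(j)}$ be obtained by replacing $\xi_{j+1},\dots,\xi_J$ by zero in $F$. Run the algorithm with its $j$-th query answered by $\phi^{(j)}$. That query then depends only on the seed and the first $j-1$ random vectors. By concentration on the sphere, for each $i\ge j$ it has $|\xi_i|\ge1$ with probability at most $2e^{-k/(18r^2)}$. Take $k=Cn$. A union bound shows that, with probability at least $1-2^{-n}$, query $j$ has $|\xi_i|<1$ for all $j\le i\le J$.

On this event, Lemma~\ref{chain} shows that $\phi^{(j)}=\phi_0$ near query $j$. By induction, the simulated run equals the run on $\phi_0$. By Lemma~\ref{grad}, each of the first $J\ge2^n$ queries has gradient norm at least $c/n$. Averaging over the random vectors gives a fixed instance.

It remains to choose the origin and the scale. Let $z^0$ have $\tau=-2$. Let each $x^\ell$ be a multiple of the all-ones vector with norm $20+n^{-1/2}$, and let $y$ be a multiple of the all-ones vector with norm $3r$. Near $z^0$ we have $E_{\rm root}=1$. So $\nabla\phi_\vartheta(z^0)$ is independent of $\vartheta$ and of the random vectors, and all its entries have magnitude at least $c/n$.

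We have $\max_y\phi_\vartheta=R+A/2-\vartheta\min_yh$ and $R(x^0)=5C_R$, so the initial gap is at most $C$. The minimizer of $h(x,\cdot)$ is a best response within distance $5r$ of $y^0$. It is $C$-Lipschitz in $x$ by Lemma~\ref{reg}(2) and (3). Thus $\phi_\vartheta(z^0+5rz)/C_1$ satisfies Assumptions \ref{a1} and \ref{a2} with $D=\Delta=1$, for a large constant $C_1$. This proves the theorem.

For later use, take the score $g(z)=-h(z^0+5rz)/C_2$, choosing first $C_2$ and then $C_1$ large. By Lemma~\ref{reg}, for $\vartheta>0$ the rescaled instance also satisfies Assumption~\ref{a3} with $\mu=c$ and $\kappa=c\vartheta$. \qed

\section{Proof for the Convergence of Algorithm \ref{alg1}}
The function $\psi_w(\cdot,y)$ is $1$-strongly convex and $3$-smooth. Its minimizer $x_w(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto w-\frac12\nabla_x\phi(x,y)$, and so it is $1$-Lipschitz in $y$. Hence $f_w(y)=\min_x\psi_w(x,y)$ has the $2$-Lipschitz gradient $\nabla_y\phi(x_w(y),y)$. Let
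\[
M(w)=\min_x\{\Phi(x)+\|x-w\|^2\},
\]
with minimizer $\hat x$. Smoothness at the maximizer $y^*(w)$ gives
\begin{equation}\label{floor}
\inf\Phi\le M(w)\le\Phi(w)\le\phi(w,0)+D^2/2 .
\end{equation}

\begin{Lemma}\label{margin}
The function $f_w$ has maximum $M(w)$, attained at some $\hat y$ with $\|\hat y\|\le D$. If $\theta>0$, $\psi_w(x,y)<M(w)-\theta^2$ and $G=\nabla_y\phi(x,y)\ne0$, then $\langle G,\hat y-y\rangle\ge\theta\|G\|$.
\end{Lemma}
\begin{proof}
Sion's theorem \cite{Sio58} states that inf and sup commute for a continuous quasi-convex--quasi-concave function on two convex sets, one of which is compact. It gives $\max_{\|y\|\le D}f_w(y)=M(w)$. For all $y$ we have $f_w(y)\le\psi_w(\hat x,y)\le M(w)$, so the maximizer $\hat y$ is global. By $2$-smoothness, the point $y'=\hat y-\theta G/\|G\|$ satisfies
\[
\psi_w(x,y')\ge f_w(y')\ge M(w)-\theta^2>\psi_w(x,y).
\]
Quasi-concavity gives $\langle G,y'-y\rangle\ge0$, which is the claim.
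\end{proof}

From now on, assume that no query so far has been $\eps$-stationary.

\begin{Lemma}\label{cut}
The grid search in \textsc{Cut} always succeeds. If the loop of \textsc{Phase}$(w)$ or \textsc{Reach}$(w,k)$ runs to its end, then $M(w)<U$.
\end{Lemma}
\begin{proof}
We first check that a call \textsc{Cut}$(x,y,k)$ with $\nabla_y\phi(x,y)=0$ has $\phi(x,y)\le v_k-\alpha^2$. For a call from \textsc{Phase}, this follows from $\psi_w(x,y)<U-3\alpha^2$. In \textsc{Reach}$(w,k)$, a step in $x$ is taken only when $\|\nabla_x\phi\|>30\alpha$, so it lowers $\phi$ by at least $29\alpha^2$. After $k$ steps, $\phi(x,y)<v_k-29k\alpha^2\le v_{k+1}-\alpha^2$, as required.

Thus a returned point $y'$ has $\phi(x,y')\ge\phi(x,y)+\alpha^2$. Consider the first grid point that reaches this level. If the directional derivative were non-positive at all earlier grid points, smoothness would bound the total increase by $(2D)^2/(2\lceil4D^2/\alpha^2\rceil)\le\alpha^2/2$. So $y''$ exists.

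Now suppose $M(w)\ge U$. Put $\theta=\alpha$ in \textsc{Phase} and $\theta=k\alpha$ in \textsc{Reach}. Every cut satisfies $\psi_w(x,y'')<U-\theta^2$. In \textsc{Phase} this follows from $\psi_w(x,y'')<U-2\alpha^2$. In \textsc{Reach} it follows from $\phi(x,y'')<v_k$ and $\|x-w\|\le k\alpha$.

The returned unit vector $G$ has $\langle G,y''-y\rangle\ge0$. Lemma~\ref{margin} at $y''$ then gives $\langle G,\hat y-y\rangle\ge\theta$. So each update lowers $\|y-\hat y\|^2$ by at least $\theta^2$. This cannot happen $\lfloor D^2/\theta^2\rfloor+1$ times.
\end{proof}

\begin{Lemma}\label{exit}
If a phase starts with $M(w)\le U+\alpha^2$ and exits with $w'$, then $M(w')<U$.
\end{Lemma}
\begin{proof}
Lemma~\ref{cut} covers exits at the end of a loop. The initial exit of \textsc{Reach} is covered by \eqref{floor}, since $v_k\le U-D^2/2$ there.

In the remaining case, $w'=x$ and $\psi_w(x,y)\ge M(w)-4\alpha^2$. By $3$-smoothness in $x$, we have $f_w(y)\ge M(w)-5.5\alpha^2$. Since $f_w$ is $2$-smooth with maximum $M(w)$, we get $\|\nabla f_w(y)\|^2\le22\alpha^2$. Hence $\|\nabla_y\phi(x,y)\|\le6\alpha$. Strong convexity gives
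\[
\tfrac12\|\hat x-x_w(y)\|^2\le\psi_w(\hat x,y)-f_w(y)\le5.5\alpha^2 ,
\]
so $\|x-\hat x\|\le5\alpha$. From $\nabla_x\phi(x_w(y),y)=2(w-x_w(y))$ we also get $\|\nabla_x\phi(x,y)\|\le2\|w-\hat x\|+8\alpha$. Because $\|V(x,y)\|>30\alpha$, it follows that $\|w-\hat x\|>8\alpha$. Therefore
\[
M(x)\le\Phi(\hat x)+\|\hat x-x\|^2\le M(w)-64\alpha^2+25\alpha^2<U.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By \eqref{floor} and Lemma~\ref{exit}, every phase starts with $\inf\Phi\le M(w)\le U+\alpha^2$. Initially $U\le\Phi(0)+D^2/2$. So there are $O((\Delta+D^2)/\eps^2)$ phases.

We have $\hat x=x_w(\hat y)$ and $\|w-\hat x\|^2\le M(w)-\inf\Phi\le\Delta+D^2$. Hence $\|w-x_w(y)\|\le\sqrt{\Delta+D^2}+2D$. Iterating the contraction from $w$ therefore carries out step 1 of \textsc{Phase} with logarithmically many queries.

Put $\Lambda=D/\alpha\ge30$. The recursion depth is at most $\Lambda/2+1\le\Lambda$. For every $K\le\Lambda$,
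\[
\prod_{k\le K}N_k\le2^K\big(\Lambda^K/K!\big)^2\le2^\Lambda e^{2\Lambda}.
\]
Apart from recursive calls, each iteration of \textsc{Reach} and each grid search uses $O(\Lambda^2)$ queries. This proves the first bound.

In the pseudo-concave case, $\nabla_y\phi(x,y)=0$ implies $\phi(x,y)=\Phi(x)$. Whenever a phase would call \textsc{Reach}, we therefore have $M(w)\le\psi_w(x,y)<U$, and it may exit with $w$. A phase then costs $\widetilde O(D^2/\eps^2)$ queries.
\end{proof}

\section{Proof for the Convergence of Adam}
The first lemma says that Adam follows a persistent sign after a logarithmic delay, however small the gradient is.

\begin{Lemma}\label{sign}
Consider one coordinate with inputs $|V_t|\le G$. Then $|a_t|\le C$ for all $t$. Suppose that $\gamma>0$, $\gamma\ge\delta$, and $V_t\ge\gamma$ during $W\ge C\log(2G/\gamma)$ consecutive steps. Then the sum of $a_t$ over these steps is at least $1$.
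\end{Lemma}
\begin{proof}
Let $q=\beta_1/\sqrt{\beta_2}<1$. By Cauchy--Schwarz, $m_t^2\le v_t/((1-\beta_2)(1-q^2))$. The bias corrections are bounded above and below, so $|a_t|\le C$.

Let the steps be $t=t_0+j$ for $1\le j\le W$. Then $m_t\ge\beta_1^jm_{t_0}+(1-\beta_1)V_t$ and $v_t\ge\beta_2^jv_{t_0}$. Hence
\[
a_t\ge-Cq^j+c\,\frac{V_t}{\sqrt{v_t}+\delta}.
\]
The negative terms sum to at least $-C$. Call a step \emph{good} if $v_t\le2V_t^2$. At a good step, the fraction is at least $\frac13$. At any other step, $2\gamma^2<v_t\le\frac{2\beta_2}{1+\beta_2}v_{t-1}$. Since $v_t\le G^2$ always, every run of $O(\log(2G/\gamma))$ steps contains a good one. A large enough constant number of such runs gives the claim.
\end{proof}

Divide time into windows of $W$ steps. Within a window, a coordinate with learning rate $\eta$ moves by at most $CW\eta$.

\begin{Lemma}\label{window}
Let $f$ be a $K$-smooth function of one player's variable, which has learning rate $\eta$ and moves from $p$ to $p'$ during a window. Suppose that this player's inputs in the window have the form $-\lambda_t(\nabla f(p)+\mathrm{err}_t)$, with $\lambda_t\in[\kappa,1]$ and $\|\mathrm{err}_t\|_\infty\le\theta$. Suppose also that $\theta\ge KW\eta$, and that $W$ and $\delta$ meet the conditions of Lemma~\ref{sign} for $\gamma=\kappa\theta$. Then
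\[
f(p')\le f(p)-\eta\big(\tfrac12\|\nabla f(p)\|-CdW\theta\big).
\]
\end{Lemma}
\begin{proof}
Consider a coordinate with $|\partial_if(p)|\ge2\theta$. By Lemma~\ref{sign} and the bound on $\zeta_t$, it moves by at least $\eta/2$ in the descent direction. The sum of $|\partial_if(p)|$ over these coordinates is at least $\|\nabla f(p)\|-2d\theta$. Each other coordinate contributes at most $CW\eta\theta$ to $\langle\nabla f(p),p'-p\rangle$. The quadratic term is at most $CKdW^2\eta^2\le CdW\theta\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adam}]
\emph{Regularity.} Let $Y(x)$ be the set of maximizers of $g(x,\cdot)$, which also maximize $\phi(x,\cdot)$. The PL inequality implies quadratic growth, $e\ge\frac\mu2\dist(y,Y(x))^2$ \cite{KNS16}. Hence $\|\nabla_yg\|\ge\mu\dist(y,Y(x))$.

We now argue as in \cite{N+19}. Every $y\in Y(x)$ has $\|\nabla_yg(x',y)\|\le\|x-x'\|$, so it lies within $\|x-x'\|/\mu$ of $Y(x')$. Since $\nabla_y\phi(x,y)=0$, Taylor expansion gives $\nabla\Phi(x)=\nabla_x\phi(x,y)$, and $\Phi$ is $2/\mu$-smooth. The same argument applies to $\max_yg$, so $e$ is $3/\mu$-smooth.

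The square root of a non-negative $K$-smooth function is $\sqrt{K/2}$-Lipschitz. Thus $\sqrt e$ is $2/\sqrt\mu$-Lipschitz and $\sqrt{\Phi-\inf\Phi}$ is $1/\sqrt\mu$-Lipschitz. We also have
\begin{equation}\label{track}
\|\nabla\phi(x,y)-(\nabla\Phi(x),0)\|\le\dist(y,Y(x))\le\sqrt{2e(x,y)/\mu}.
\end{equation}

\emph{The maximizer tracks a best response.} Let $(X_j,Y_j)$ be the iterate at the start of window $j$, and let $r_j=\sqrt{e(X_j,Y_j)}$. Within a window, $\nabla g$ and $\nabla\phi$ change by at most $\theta_y=C\sqrt d\,W\eta_y$. Moreover $V_y=\lambda\nabla_yg$ with $\lambda\in[\kappa,1]$. Apply Lemma~\ref{window} to $e(X_j,\cdot)$; its conditions on $W$ and $\delta$ are checked at the end. We obtain
\[
e(X_j,Y_{j+1})\le r_j^2-\eta_y\big(\sqrt{\mu/2}\,r_j-CdW\theta_y\big).
\]
The move of $x$ changes $\sqrt e$ by at most $C\sqrt d\,W\eta_x/\sqrt\mu\le\eta_y\sqrt\mu/8$. Put $\bar r=C'dW\theta_y/\sqrt\mu$ for a large constant $C'$. If $r_j\ge\bar r$, the right side above is at most $(r_j-\eta_y\sqrt\mu/4)^2$, and so
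\[
r_{j+1}\le r_j-\eta_y\sqrt\mu/8 .
\]
If $r_j<\bar r$, it is at most $2\bar r^2$, and so $r_{j+1}\le2\bar r$.

Hence $r_j\le2\bar r$ for all windows after the first $J_0=\lceil8\sqrt\Delta/(\eta_y\sqrt\mu)\rceil$. During these first windows, $x$ moves by at most $C\sqrt{\mu\Delta}$. At their end, $\Phi-\inf\Phi\le C\Delta$.

\emph{The minimizer descends on $\Phi$.} In every later window, \eqref{track} shows that the inputs of $x$ differ from $-\nabla\Phi(X_j)$ by at most $\theta_x=Cd^{3/2}W^2\eta_y/\mu$. Apply Lemma~\ref{window} to $\Phi$. Our choice of $\eta_y$ makes $CdW\theta_x\le\eps/8$. If $(X_j,Y_j)$ is not $\eps$-stationary, then $\|\nabla\Phi(X_j)\|>\eps/2$ by \eqref{track}. The window then lowers $\Phi$ by at least $\eta_x\eps/8$. So an $\eps$-stationary point appears within
\[
J=J_0+O\Big(\frac{\Delta}{\eta_x\eps}\Big)=O\Big(\frac{\Delta d^3W^4}{\mu^2\eps^2}\Big)
\]
windows, that is, within $JW$ steps.

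\emph{The window length.} We have $\delta\le\kappa\theta_y\le\kappa\theta_x$. The initial gradient has norm at most $C\sqrt{\Delta/\mu}$, and the bound $|a_t|\le C$ is unconditional. So all inputs in the first $J$ windows are at most $G=C\sqrt{\Delta/\mu}+J\theta_y$. Therefore
\[
\log\frac{2G}{\kappa\theta_y}\le C\log\frac{2d\Delta}{\kappa\mu\eps^2}+C\log W .
\]
The condition of Lemma~\ref{sign} holds once the constant in the definition of $W$ is large enough.
\end{proof}

\section{Proof for the Separation}\label{appD}
\begin{proof}[Proof of Theorem \ref{sep}]
Use the rescaled random instances $\phi_\vartheta$ of Appendix~\ref{appA}. Choose $\eps=c/n$ small enough that, for any method run on $\phi_0$,
\begin{equation}\label{event}
\|\nabla\phi_0(z_t)\|>2\eps\quad\text{for all }t\le2^n
\end{equation}
holds with probability at least $1-2^{-n}$. Recall that $\|\nabla\phi_\vartheta-\nabla\phi_0\|\le C\vartheta$ everywhere. When $C\vartheta\le\eps$, points satisfying \eqref{event} are not $\eps$-stationary for $\phi_\vartheta$.

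(1) Take $\vartheta=B^{-5}$. Run the method on $\phi_0$ and on $\phi_\vartheta$, with the same hidden vectors and seed. While the two histories of iterates agree, the next iterates are uniform on cubes of side $2/B$ whose centers differ by at most $CB\vartheta$. These laws have total variation distance at most $C\sqrt d\,B^2\vartheta$. So the runs can be coupled to agree for $2^n$ steps, except with probability at most $C2^n\sqrt d\,B^{-3}\le2^{-n}$. Averaging over the hidden vectors gives a fixed instance.

For Adam, apply Theorem~\ref{adam} with $\delta=0$. Here $W=O(\log B)$ and $\eta_x/(2W)\ge cn^{-7}\log^{-5}B\ge1/B$ for large $n$. The number of steps is $O(d^3W^5/\eps^2)=O(n^8\log^5B)$.

(2) Fix the hidden vectors and the seed. By continuity and induction, the first $2^n$ iterates on $\phi_\vartheta$ converge to those on $\phi_0$ as $\vartheta\to0$. Condition \eqref{event} is open. By Fatou's lemma, it holds for the run on $\phi_\vartheta$ with probability at least $1-2^{1-n}$ once $\vartheta$ is small enough. Averaging again gives a fixed instance. The upper bound is Theorem~\ref{upper}.
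\end{proof}

\paragraph{The gain of standard methods.}
Let $t\le2^n$, let the step sizes be at most $2^n$, and let any momentum parameter have magnitude at most $1$. For SGDA, extra-gradient and optimistic gradient, each iterate depends linearly on the past gradients, with total coefficient magnitude $O(8^n)$.

For AdaGrad, AMSGrad and the variants in \cite{DL21}, a step in coordinate $i$ has the form $\eta m/(\delta+\nu)$. The numerator $m$ is a linear combination of past gradients with total weight at most $1$. The quantity $\nu$ is a maximum of weighted Euclidean norms of the history of that coordinate, and is $\sqrt t$-Lipschitz. Because $\nu$ never decreases,
\[
\nu\ge c\max_s|V_{s,i}|\ge c\max\{|m|,1/n\}.
\]
So each step is $O(\eta n\sqrt t)$-Lipschitz for every $\delta\ge0$. Summing over steps and coordinates gives gain at most $16^n$ for large $n$. Adam escapes this argument because its $\nu$ forgets the large gradients.

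\end{document}
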